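\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dm}{\,\mathrm{d}\mu}

\begin{document}
\title{Minimax Robust Hypothesis Testing with\\ Relative Entropy: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of G\"ul and Zoubir on the minimax test between two Kullback-Leibler balls. First, the test and the least favorable densities are expressed through the clipped nominal likelihood ratio. The saddle value condition then follows from two identities, for arbitrary nominal distributions. Second, the two equations for the clipping thresholds are shown to be solvable by maximizing an explicit function of three real variables, whenever the balls are disjoint and the nominal densities are positive. No minimax theorem, Lagrange multiplier or functional derivative is used. The proof also identifies which solution of the equations gives the robust test and shows that it is unique.
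\end{abstract}

\section{Introduction}
Many detection tasks amount to deciding which of two probability distributions has produced an observation. If both are known, the likelihood ratio test has the smallest error probability. In practice only nominal versions of them are available, and the mismatch need not be described by a few parameters. A minimax design therefore surrounds each nominal distribution by an uncertainty class and minimizes the worst case error probability. Its solution consists of a decision rule and a pair of least favorable distributions (LFDs), each being a best response to the other.

The form of the solution depends on the classes. For classes that model outliers, Huber obtained a clipped likelihood ratio test \cite{huber}. For balls in the Kullback-Leibler (KL) divergence, which describe modeling errors, Dabak and Johnson treated the asymptotic problem \cite{dabak}. Levy solved the single sample problem for symmetric nominal densities with a monotone likelihood ratio and equal radii \cite{levy}. Only one threshold is then unknown, and he found it by a monotonicity argument. G\"ul and Zoubir removed these three restrictions \cite[Theorem~II.1]{gz}. Their proof invokes Sion's minimax theorem, takes G\^ateaux derivatives of two Lagrangians, solves the Karush-Kuhn-Tucker (KKT) conditions in terms of four constants and reduces these to two thresholds. It contains no separate argument that the two resulting equations have a solution.

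Later work follows the same route. It is used for the $\alpha$-divergence in \cite{alpha}. For general $f$-divergence balls, the KKT conditions are applied in \cite{fzp} to a saddle point that is assumed to exist; see also the survey \cite{survey}. The recent papers \cite{gul26a}, \cite{gul26b} start from an asymptotic criterion and again rely on Sion's theorem or on Lagrangians.

In this paper, the theorem of \cite{gz} is proven from the nonnegativity of the KL-divergence, dominated convergence and ordinary calculus. Several ingredients are known. The formulas to be verified are those of \cite{gz}. The idea of verifying a candidate saddle point goes back to \cite{huber}, and the fact that the LFDs are exponential tilts by the decision rule to \cite{levy}. The KKT conditions are replaced by the classical identity behind the Gibbs variational principle, cf.\ \cite{csiszar}, \cite{breuer}. What appears to be new is the determination of the thresholds from a clipped version of Chernoff's coefficient \cite{chernoff}.

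Sec.~\ref{sec:main} contains the theorem and its complete proof. Sec.~\ref{sec:limits} shows that none of its conditions can be dropped, and Sec.~\ref{sec:concl} concludes the paper.

\section{Robust Detection for Modeling Errors}\label{sec:main}
Let $f_0$ and $f_1$ be probability densities on a $\sigma$-finite measure space $(\Omega,\mathscr{A},\mu)$. The set where both vanish is discarded, so that $l=f_1/f_0\in[0,\infty]$ is defined everywhere. For radii $\varepsilon_0,\varepsilon_1>0$, the uncertainty class $\mathcal{G}_j$, $j\in\{0,1\}$, consists of all probability densities $g$ with
\begin{equation*}
D(g,f_j):=\int g\ln(g/f_j)\dm\leq\varepsilon_j .
\end{equation*}
Recall that $D\geq0$, with equality only for densities that agree almost everywhere (a.e.). A decision rule is a measurable function $\delta:\Omega\to[0,1]$, the probability of choosing hypothesis $1$. As in the theorem of \cite{gz}, the hypotheses are equally likely, so the error probability is
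\begin{equation}\label{eq:pe}
P_E(\delta,g_0,g_1)=\frac12\int\delta g_0\dm+\frac12\int(1-\delta)g_1\dm .
\end{equation}
A triple $(\hat\delta,\hat g_0,\hat g_1)$ with $\hat g_j\in\mathcal{G}_j$ satisfies the saddle value condition if
\begin{equation}\label{eq:saddle}
P_E(\delta,\hat g_0,\hat g_1)\geq P_E(\hat\delta,\hat g_0,\hat g_1)\geq P_E(\hat\delta,g_0,g_1)
\end{equation}
for all $\delta$ and all $g_j\in\mathcal{G}_j$. This condition implies that $\min\sup P_E=\max\min P_E$.

For thresholds $0<l_l<l_u<\infty$, put $x_+=\max\{x,0\}$ and
\begin{equation}\label{eq:k}
c=\min\{\max\{l,l_l\},l_u\},\quad
k=\frac{\int(l_lf_0-f_1)_+\dm}{\int(f_1-l_uf_0)_+\dm}.
\end{equation}
Whenever both integrals in \eqref{eq:k} are positive, define
\begin{equation}\label{eq:lfd}
\hat\delta=\frac{\ln(c/l_l)}{\ln(l_u/l_l)},\quad
\hat g_0=\frac{c\,k^{\hat\delta}f_0}{z},\quad
\hat g_1=\frac{k^{\hat\delta}f_1}{z},
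\end{equation}
where $z=\int k^{\hat\delta}f_1\dm$. The equations for the thresholds are $D(\hat g_j,f_j)=\varepsilon_j$, that is,
\begin{equation}\label{eq:sys}
\begin{aligned}
-\ln z+\frac1z\int c\,k^{\hat\delta}\ln\big(c\,k^{\hat\delta}\big)f_0\dm&=\varepsilon_0,\\
-\ln z+\frac1z\int k^{\hat\delta}\ln\big(k^{\hat\delta}\big)f_1\dm&=\varepsilon_1.
\end{aligned}
\end{equation}

\begin{rem}
On the sets $\{l<l_l\}$, $\{l_l\leq l\leq l_u\}$ and $\{l>l_u\}$, the pair $(c,k^{\hat\delta})$ equals
\begin{equation*}
(l_l,1),\qquad \Big(l,\,(l/l_l)^{\frac{\ln k}{\ln(l_u/l_l)}}\Big),\qquad (l_u,k),
\end{equation*}
respectively. Hence \eqref{eq:k}--\eqref{eq:sys} are Eqs.~(11)--(14), (16) and (17) of \cite{gz}, with any mass on $\{l=l_l\}$ or $\{l=l_u\}$ counted in the middle set. The case $l_l=l_u$ is left out since the formulas are then undefined.
\end{rem}

\begin{thm}\label{thm:main}
(a) Let $f_0,f_1$ be arbitrary and let $(l_l,l_u)$ solve \eqref{eq:sys}. Then $\hat g_j\in\mathcal{G}_j$, the robust likelihood ratio is
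\begin{equation}\label{eq:lr}
\hat g_1/\hat g_0=l/c=l_l^{\hat\delta-1}l_u^{-\hat\delta}\,l,
\end{equation}
and $(\hat\delta,\hat g_0,\hat g_1)$ satisfies the saddle value condition if and only if
\begin{equation}\label{eq:sign}
l_l/l_u<k<1 .
\end{equation}
(b) If $f_0,f_1>0$ and $\mathcal{G}_0\cap\mathcal{G}_1=\emptyset$, then \eqref{eq:sys} has exactly one solution satisfying \eqref{eq:sign}. For this solution, $l_l<1<l_u$.
\end{thm}

Condition \eqref{eq:sign} is implicit in \cite{gz}, where it amounts to the positivity of the multipliers $\lambda_0=1/\ln(kl_u/l_l)$ and $\lambda_1=-1/\ln k$. The positivity of $f_j$ is implicit there as well, through the constraint $g_j>0$ in \cite[Eq.~(18)]{gz}.

\emph{Proof of Theorem~\ref{thm:main}:}
Eq.~\eqref{eq:lr} is immediate from \eqref{eq:lfd}, as $c=l_l(l_u/l_l)^{\hat\delta}$. Since $f_1-cf_0$ vanishes on $\{l_l\leq l\leq l_u\}$,
\begin{equation}\label{eq:diff}
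z(\hat g_1-\hat g_0)=k\,(f_1-l_uf_0)_+-(l_lf_0-f_1)_+ .
\end{equation}
By the choice of $k$, the right side integrates to zero. Thus $\hat g_0$, like $\hat g_1$, is a probability density, and $\hat g_j\in\mathcal{G}_j$ by \eqref{eq:sys}. The first two stages below complete the proof of (a), and the third proves (b).

\subsection{Maximization stage}
Let $s_0=\ln(kl_u/l_l)$ and $s_1=\ln k$, so that \eqref{eq:sign} reads $s_0>0>s_1$. On $\{f_j>0\}$, the function $\ln(\hat g_j/f_j)$ equals $s_j\hat\delta$ plus a constant and is in particular bounded. Hence, for every $g\in\mathcal{G}_j$,
\begin{align}
s_j\int\hat\delta\,(g-\hat g_j)\dm&=\int(g-\hat g_j)\ln(\hat g_j/f_j)\dm\nonumber\\
&=D(g,f_j)-\varepsilon_j-D(g,\hat g_j)\leq0.\label{eq:gibbs}
\end{align}
If $s_0>0>s_1$, this says that $\hat g_0$ and $\hat g_1$ maximize the two terms of \eqref{eq:pe} for $\delta=\hat\delta$, which is the right inequality in \eqref{eq:saddle}. Conversely, that inequality gives $\int\hat\delta(f_0-\hat g_0)\dm\leq0\leq\int\hat\delta(f_1-\hat g_1)\dm$. As \eqref{eq:gibbs} is strict for $g=f_j$, it forces $s_0>0>s_1$.

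\subsection{Minimization stage}
By \eqref{eq:diff}, $\hat\delta=1$ where $\hat g_1>\hat g_0$, and $\hat\delta=0$ where $\hat g_1<\hat g_0$. Therefore $\hat\delta$ minimizes $2P_E(\delta,\hat g_0,\hat g_1)=1-\int\delta(\hat g_1-\hat g_0)\dm$. This is the left inequality in \eqref{eq:saddle}, and (a) is proven.

\subsection{Optimization stage}
Assume the hypotheses of (b). For $0<u<1$ and real $a\leq b$, let $\phi=\min\{\max\{\ln l,a\},b\}$ and
\begin{gather}
h(x)=(1-u)e^{ux}f_0+ue^{(u-1)x}f_1,\nonumber\\
Z=\int h(\phi)\dm,\qquad q_j=e^{(u-j)\phi}f_j/Z,\nonumber\\
V(a,b,u)=\frac{-\ln Z-(1-u)\varepsilon_0-u\varepsilon_1}{u(1-u)}.\label{eq:V}
\end{gather}
The thresholds will be $e^a$ and $e^b$ at a maximum of $V/(b-a)$.

The same definitions apply to the unclipped case $\phi=\ln l$, in which $V$ is denoted by $V_\infty(u)$. In that case $q_0=q_1$, and $Z=\int f_0^{1-u}f_1^u\dm$ is Chernoff's coefficient. The derivative
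\begin{equation}\label{eq:hprime}
h'(x)=u(1-u)\big(e^{ux}f_0-e^{(u-1)x}f_1\big)
\end{equation}
has the sign of $x-\ln l$, so $\phi$ minimizes $h$ over $[a,b]$. Consequently,
\begin{equation}\label{eq:limit}
V(a,b,u)\leq V_\infty(u)=\lim_{n\to\infty}V(-n,n,u),
\end{equation}
where the limit is dominated by $h(0)\leq f_0+f_1$. Continuity of $V$ and differentiation under the integral sign are also justified by dominated convergence. Indeed, $h(\phi)$ and its derivatives in the parameters are locally bounded by a multiple of $f_0+f_1$. This is clear for bounded $\phi$, and in the unclipped case $|\ln l|f_0^{1-u}f_1^u\leq f_0/u+f_1/(1-u)$.

\begin{lem}\label{lem}
In the clipped or the unclipped case, suppose that $\int q_0\dm=\int q_1\dm$ and $\partial_uV=0$ at some point. Then $q_0$ and $q_1$ are probability densities at this point, and
\begin{equation*}
D(q_j,f_j)=\varepsilon_j+(u-j)^2\Big(V-\int\phi\,(q_1-q_0)\dm\Big).
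\end{equation*}
\end{lem}
\begin{proof}
The first claim holds because $(1-u)q_0+uq_1$ integrates to one. Put $m_j=\int\phi q_j\dm$, $W=V-m_1+m_0$ and
\begin{equation*}
d_j=D(q_j,f_j)-\varepsilon_j=(u-j)m_j-\ln Z-\varepsilon_j .
\end{equation*}
Equality of the masses gives $\partial_u\ln Z=(1-u)m_0+um_1$. Differentiating $u(1-u)V$ in \eqref{eq:V} thus yields
\begin{equation*}
(1-2u)V=\varepsilon_0-\varepsilon_1-(1-u)m_0-um_1 .
\end{equation*}
In terms of $d_j$, Eq.~\eqref{eq:V} and the last equation read
\begin{equation*}
(1-u)d_0+ud_1=u(1-u)W,\quad d_1-d_0=(1-2u)W .
\end{equation*}
Hence $d_0=u^2W$ and $d_1=(1-u)^2W$.
\end{proof}

\subsubsection{$V$ takes a positive value}
Since $f_0,f_1>0$, Chernoff's coefficient tends to one as $u\to0$ or $u\to1$. So $V_\infty$ tends to $-\infty$ at both ends of $(0,1)$ and has an interior maximum. There, by Lemma~\ref{lem}, the density $q_0=q_1$ has divergence $\varepsilon_j+(u-j)^2V_\infty$ from $f_j$. It cannot lie in both classes, hence $\max V_\infty>0$. By \eqref{eq:limit}, there is an $r>0$ for which the set
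\begin{equation*}
K=\{(a,b,u):a\leq b,\ 0<u<1,\ V\geq r(b-a)\}
\end{equation*}
is not empty.

\subsubsection{$V/(b-a)$ has a maximum}
On $K$, the inequalities $0\leq r(b-a)\leq V_\infty(u)$ bound $b-a$ and keep $u$ in a compact subinterval of $(0,1)$. Moreover, $V\geq0$, $a\leq\phi\leq b$ and the convexity of the exponential give, in turn,
\begin{equation}\label{eq:Z}
1>Z\geq(1-u)e^{ua}+ue^{(u-1)b}\geq e^{-u(1-u)(b-a)} .
\end{equation}
The third expression shows that $a$ is bounded above and $b$ below, so $K$ is compact. The fourth shows that $a<b$ on $K$. Thus $V/(b-a)$ attains a maximum $R\geq r$ on $K$. Outside $K$ this ratio is less than $r$, so $R$ is its maximum over the open set $\{a<b,\ 0<u<1\}$.

\subsubsection{A maximizer solves the equations}
As $h'(\ln l)=0$, the function $h(\phi)$ is differentiable in $a$ and $b$ even where $\ln l\in\{a,b\}$. By \eqref{eq:hprime},
\begin{equation*}
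\partial_aV=\int_{\ln l<a}\!\!(q_1-q_0)\dm,\quad
\partial_bV=\int_{\ln l>b}\!\!(q_1-q_0)\dm .
\end{equation*}
At a maximizer, $\partial_aV=-R$, $\partial_bV=R$ and $\partial_uV=0$. Since $q_0=q_1$ on $\{a\leq\ln l\leq b\}$, it follows that
\begin{equation*}
\int(q_1-q_0)\dm=0,\quad\int\phi\,(q_1-q_0)\dm=(b-a)R=V .
\end{equation*}
By Lemma~\ref{lem}, $q_j$ is a density with $D(q_j,f_j)=\varepsilon_j$.

Now let $l_l=e^a$, $l_u=e^b$ and $\kappa=(l_u/l_l)^{u-1}\in(l_l/l_u,1)$. Then $e^\phi=c$ and $c^{u-1}=l_l^{u-1}\kappa^{\hat\delta}$, so $q_0$ and $q_1$ are given by \eqref{eq:lfd} with $\kappa$ in place of $k$. In the corresponding identity \eqref{eq:diff}, each of the two terms on the right integrates to $zR>0$. Hence $\kappa=k$, and $(l_l,l_u)$ satisfies \eqref{eq:sys} and \eqref{eq:sign}. Finally, $\int q_0\dm=\int q_1\dm=1$ gives $Z\geq e^{ua}$ and $Z\geq e^{(u-1)b}$. As $Z<1$ by \eqref{eq:Z}, it follows that $l_l<1<l_u$.

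\subsubsection{Uniqueness}
Let $c'$ and $(\delta',g_0',g_1')$ arise from a second solution of \eqref{eq:sys} and \eqref{eq:sign}. Both triples satisfy \eqref{eq:saddle}, so
\begin{align*}
P_E(\hat\delta,g_0',g_1')&\geq P_E(\delta',g_0',g_1')\\
&\geq P_E(\delta',\hat g_0,\hat g_1)\geq P_E(\hat\delta,\hat g_0,\hat g_1).
\end{align*}
Therefore \eqref{eq:gibbs} is an equality for $g=g_j'$, $j\in\{0,1\}$, which gives $D(g_j',\hat g_j)=0$. By \eqref{eq:lr}, $c'=c$ a.e. The thresholds are the essential infimum and supremum of $c$, because both integrals in \eqref{eq:k} are positive. The two solutions thus coincide. \hfill$\blacksquare$

\begin{rem}
The proof also gives the minimax error probability. It equals $(1-R)/2$, since $\int\hat\delta(\hat g_1-\hat g_0)\dm=R$.
\end{rem}

\section{Limits of the Robust Design}\label{sec:limits}
This section is not needed for the proof. It shows that the three conditions made explicit in Theorem~\ref{thm:main} belong to the result and not to the method. Pinsker's inequality, $(\int|g-f|\dm)^2\leq2D(g,f)$, is used to see that the classes are disjoint for small radii whenever $f_0\neq f_1$.

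\subsection{Limiting robustness parameters}
Every saddle point of the form \eqref{eq:lfd} has $P_E<1/2$ by \eqref{eq:diff}, while $P_E(\hat\delta,g,g)=1/2$ for every density $g$. Such a saddle point can therefore exist only for disjoint classes. If $g\in\mathcal{G}_0\cap\mathcal{G}_1$, the problem is solved by the trivial triple $(1/2,g,g)$.

\subsection{Nominal densities with different supports}
Let $f_0$ be uniform on $[0,2]$ and $f_1$ uniform on $[0,1]$. Then $l$ is constant on $\{f_1>0\}$, so $\hat g_1=f_1$ for all thresholds. The second equation in \eqref{eq:sys} has no solution, however small the radii are. Positivity can thus not be omitted from (b), although (a) holds without it.

\subsection{Solutions that are not least favorable}
Let $f_0\neq f_1$ be positive, and take $l_l=1$ and $l_u>1$ close to one. Then $k>1$, because
\begin{equation*}
\int(f_0-f_1)_+\dm=\int(f_1-f_0)_+\dm>\int(f_1-l_uf_0)_+\dm>0.
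\end{equation*}
This pair solves \eqref{eq:sys} for the radii $\varepsilon_j:=D(\hat g_j,f_j)$, which are positive since $s_j>0$ and $\hat\delta$ is not a.e.\ constant. As $l_u\downarrow1$, $\hat g_j/f_j\to1$ uniformly, so the radii tend to zero and the classes become disjoint. Yet \eqref{eq:sign} fails, and by (a) so does the saddle value condition. A solution of \eqref{eq:sys} with $l_l\leq1\leq l_u$ must therefore still be checked against \eqref{eq:sign}.

\section{Conclusion}\label{sec:concl}
The minimax robust test of G\"ul and Zoubir has been established by elementary means. The two identities \eqref{eq:diff} and \eqref{eq:gibbs} take the place of Sion's theorem, the Lagrangian analysis and the elimination of four constants. The existence of the thresholds, previously shown by a monotonicity argument in the symmetric case, has been obtained without symmetry from a maximum over a compact subset of $\mathbb{R}^3$. The proof applies on any observation space and allows the likelihood ratio to have atoms.

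\end{document}
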